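\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\sgn}{sgn}

\title{Fundamental Limits of Convex-Loss LLM Alignment:\\ Smith Consistency and the Nash Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash learning from human feedback (\texttt{NLHF}) is Condorcet and Smith consistent, whereas the usual reward-model losses are not. We ask whether this advantage requires a game. For a prompt with $n$ responses and no tied pairs, we study all methods that exactly minimize a convex loss of single comparisons over $d$ parameters and then apply an arbitrary decoder. We construct a convex loss on the reward vector whose minimizer always gives the highest reward to a response in the Smith set. More generally, for every criterion that depends only on pairwise majorities, we prove that the least possible $d$ equals the number of adaptive majority queries needed to meet the criterion. Our losses are badly scaled and not analytic. For analytic losses with a nonsingular Hessian, Condorcet consistency takes $\binom n2$ parameters. Finally, every convex method that returns the exact Nash solution of \texttt{NLHF} has $d\geqslant\lceil n/2\rceil^2-1$, while the game uses $n-1$ parameters per player. A game is therefore unnecessary for Smith consistency, but saves a factor of order $n$ in dimension for the Nash solution.
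\end{abstract}

\section{Introduction}

Large language models (LLMs) are usually aligned with human preferences by minimizing a loss. Reinforcement learning from human feedback (\texttt{RLHF}) fits a reward vector $r$ to pairwise comparisons, charging
\begin{equation}\label{eq:btl}
\ell_{ij}(r)=\log\left(1+e^{r_j-r_i}\right)
\end{equation}
whenever a labeler prefers response $y_i$ to response $y_j$, and then steers the policy toward high reward \citep{ouyang}. Direct methods such as \texttt{DPO} and \texttt{IPO} minimize similar losses over the logits of the policy \citep{rafailov,azar}. Nash learning from human feedback (\texttt{NLHF}) replaces minimization with a two-player zero-sum game \citep{munos},
\begin{equation}\label{eq:nlhf}
\max_{\pi}\min_{\pi'}\ \mathbb{E}_{y\sim\pi,\,y'\sim\pi'}\left[\cP(y\succ y')\right],
\end{equation}
where $\cP(y\succ y')$ is the probability that a random labeler prefers $y$ to $y'$.

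Much of the case for the game comes from social choice theory. \texttt{RLHF} can miss a response that wins every pairwise majority vote \citep{siththaranjan,liu}. \texttt{NLHF} always selects such a response. In the absence of ties it also stays inside the Smith set, and it randomizes when there is no overall winner \citep{maura,liu}. \citet{shi} showed that these properties do not depend on the particular payoff in \eqref{eq:nlhf}. They characterized the continuous transformations $\Psi(\cP(y\succ y'))$ of the payoff that preserve each property, and found that many do.

This leaves open whether the properties depend on having a game at all. The known negative results for alignment concern losses that, like \eqref{eq:btl}, see only the difference of two rewards. Some convex loss must work, since least squares can estimate all $\binom n2$ pairwise preferences among $n$ responses. The issue is therefore one of size: can a convex loss achieve what the game achieves with about as many parameters as a policy has?

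In this paper, we answer this question for tabular models and tie-free preferences. We allow any convex loss of a single comparison, on any convex parameter set, followed by any decoder. For Smith consistency the answer is yes, and a reward vector suffices. The reason is that one convex minimization can carry out an adaptive algorithm, such as a knockout tournament. We prove that for criteria based on majorities, convex losses have exactly the power of such algorithms. For the Nash solution itself the answer is no.

\subsection{Summary of Contributions}

All results assume that no pair is tied and that the loss is minimized exactly.
\begin{itemize}
\item We give a convex reward-model loss under which unregularized \texttt{RLHF} is Smith consistent (Theorem~\ref{thm:reward}).
\item For every criterion determined by pairwise majorities, we show that the least dimension of a convex method meeting it equals its query complexity (Theorem~\ref{thm:main}). The optimum is attained by infinitely differentiable, strongly convex losses. In contrast, analytic losses with a nonsingular Hessian need $\binom n2$ parameters even for Condorcet consistency (Theorem~\ref{thm:analytic}).
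\item We show that every convex method returning the exact solution of \eqref{eq:nlhf} needs order $n^2$ parameters (Theorem~\ref{thm:nash}). This separates convex minimization from convex--concave games.
\end{itemize}
Table~\ref{tab:summary} lists the resulting dimensions.

\begin{table}[htbp]
\caption{Least dimension of a convex method, for $n\geqslant3$ responses and tie-free preferences.}
\label{tab:summary}
\centering
\begin{tabular}{l|l}
\toprule
Condorcet consistency, or Smith consistency & $n-1$\\ \midrule
Smith consistency and diversity & $2n-\lfloor\log_2n\rfloor-2$\\ \midrule
Pairwise majority consistency & $(1+o(1))\,n\log_2n$\\ \midrule
Condorcet consistency, analytic nonsingular losses & $\binom n2$\\ \midrule
Exact Nash solution of \texttt{NLHF} & between $\lceil n/2\rceil^2-1$ and $\binom n2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\citet{ge} and \citet{hollender} showed that broad classes of convex losses of a reward difference violate pairwise majority consistency in linear reward models. The known remedies change the setting. \citet{xiao} replace individual labels by their majority before fitting a reward, and \citet{lanctot} use a nonconvex loss. We keep both individual labels and convexity, and let the loss of one comparison depend on the whole reward vector.

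In learning to rank, \citet{duchi} and \citet{calauzenes} proved inconsistency results for convex losses on score vectors. \citet{ramaswamy} introduced the convex calibration dimension and showed that it is quadratic in $n$ for minimizing pairwise disagreement over all preferences. Selecting a winner is a much weaker goal, to which that bound does not apply. Their lower-bound technique, as unified by \citet{finocchiaro}, exhibits an affine subspace of distributions that share a minimizer. We use this fact as Lemma~\ref{lem:W}(c). By itself it cannot give more than $n-1$ for the Nash solution. Our lower bounds add a constraint on how these subspaces fit together.

Learning a tournament in stages, with a separate problem for each round, goes back at least to \citet{beygelzimer}. Our constructions merge all rounds into one convex problem. The query complexity of finding a Condorcet winner was determined by \citet{bala} and \citet{procaccia}. Two ideas in Section~\ref{sec:nash} have precedents. The behavior of a function along segments on which it is affine is a classical topic \citep{hartman}, and our dimension count is akin to bounds on affine spaces of skew-symmetric matrices of constant rank \citep{rubei}.

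\section{Preliminaries}

Fix a prompt with responses $y_1,\dots,y_n$, where $n\geqslant3$. We record a preference by its skew-symmetric \emph{margin matrix} $M_{ij}=2\cP(y_i\succ y_j)-1$, and say that $y_i$ beats $y_j$ if $M_{ij}>0$. As in \citet{liu} and \citet{shi}, guarantees are required only under the following assumption.

\begin{assumption}[No-Tie]\label{ass:tie}
$M_{ij}\neq0$ for all $i\neq j$.
\end{assumption}

A \emph{Condorcet winner} is a response that beats all others. The \emph{Smith set} $S_1$ is the smallest nonempty set whose members beat all nonmembers. A policy $\pi$ is a \emph{Nash solution} of \eqref{eq:nlhf} if and only if $M\pi\leqslant0$.

A data point is generated by drawing a pair $\{i,j\}$ with a fixed probability $\mu_{ij}=\mu_{ji}>0$ and asking a random labeler to compare $y_i$ with $y_j$.

\begin{definition}[Convex Method]\label{def:method}
A convex method of dimension $d$ consists of a nonempty convex set $\Theta\subseteq\R^d$, convex losses $\ell_{ij}:\Theta\to\R$ for $i\neq j$, and an arbitrary map $\dec$ from $\Theta$ to outputs. We require that the risk
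\[
R_M(\theta)=\sum_{i\neq j}\mu_{ij}\,\frac{1+M_{ij}}2\,\ell_{ij}(\theta)
\]
attain its minimum whenever $\max_{i,j}|M_{ij}|<1$. The method has a given property if, for every such $M$ satisfying Assumption~\ref{ass:tie} and every minimizer $\theta$ of $R_M$, the output $\dec(\theta)$ has that property.
\end{definition}

The definition covers tabular \texttt{RLHF}, \texttt{DPO} and \texttt{IPO}, with or without convex regularization. It also covers any pipeline that fits a preference model by a convex loss and then solves a game with that model, because the second stage is part of the decoder.

\paragraph{Notation.} Let $E$ be the set of pairs $i<j$ and let $D=\binom n2$. We identify the space $V$ of skew-symmetric matrices with $\R^E$. For $J\subseteq E$, we write $\R^J$ for the subspace supported on $J$. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $t_\pm=\max\{\pm t,0\}$. Let $\be_{ij}\in V$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. If $F(\theta;X)$ is affine in $X\in V$, then
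\begin{equation}\label{eq:lift}
\ell_{ij}=F(\,\cdot\,;\be_{ij})\ \text{ for all }i\neq j\quad\Longrightarrow\quad R_M=F(\,\cdot\,;\mu\circ M),
\end{equation}
where $\mu\circ M$ is the entrywise product. This matrix has the same signs as $M$, and $\sum_{e\in E}|(\mu\circ M)_e|\leqslant1$.

\section{Smith Consistency without a Game}\label{sec:reward}

In this section, we consider the most restrictive setting, in which the parameter is a reward vector and the policy selects the response of highest reward. We state Theorem~\ref{thm:reward}, describe the loss behind it, and prove it in Section~\ref{sec:proof-reward}. The question is the following:
\begin{center}
\emph{Can \texttt{RLHF} be made Smith consistent by changing only its convex loss?}
\end{center}

Let $\Theta=\{r\in\R^n: r_1=0,\ |r_i-r_j|\leqslant1\text{ for all }i,j\}$, a convex set of dimension $n-1$.

\begin{theorem}\label{thm:reward}
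There are convex, continuously differentiable losses $\ell_{ij}:\Theta\to\R$ with the following property. For every pair distribution $\mu>0$ and every preference satisfying Assumption~\ref{ass:tie}, the risk has a unique minimizer $r^\star$. This minimizer has a unique largest coordinate, and the corresponding response lies in the Smith set.
\end{theorem}

The loss imitates a tournament in which $y_2,\dots,y_n$ challenge the current champion in turn. For $k\geqslant2$, let $c_k$ be an index maximizing $r_l$ over $l<k$, and let $t_k=r_k-r_{c_k}$. With $\lambda=1/500$, set
\begin{equation}\label{eq:G}
G(r;X)=\sum_{k=2}^n\Big(\prod_{l=2}^{k-1}\lambda t_l^2\Big)\left(t_k^2-2X_{kc_k}t_k\right),\qquad \ell_{ij}(r)=G(r;\be_{ij}/2).
\end{equation}
Each term is a squared loss for one match. The champion $c_k$ changes discontinuously with $r$, but only where the weight of match $k$ vanishes to second order. This is what preserves convexity.

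The same weights make the curvature of late matches exponentially small in $n$, and the loss depends on the order of the responses. The theorem thus shows what convexity permits, and we make no claim of numerical efficiency.

\subsection{Proof of Theorem \ref{thm:reward}}\label{sec:proof-reward}

Let $\|X\|_\infty\leqslant1$. Put $G_{c,n+1}=0$, and for $c<k\leqslant n$ define
\begin{equation}\label{eq:rec}
G_{c,k}=t^2-2X_{kc}t+\lambda t_+^2\,G_{k,k+1}+\lambda t_-^2\,G_{c,k+1},\qquad t=r_k-r_c.
\end{equation}
Then $G=G_{1,2}$. By downward induction on $k$, each $G_{c,k}$ is affine in $X$, continuously differentiable in $r$, and bounded by $4$ in absolute value on $\Theta$. It is a polynomial on each region where the order of the coordinates of $r$ is fixed.

\paragraph{Step 1: Convexity.} Let primes denote derivatives along a fixed direction, at a point of $\Theta$ with distinct coordinates. We show by downward induction on $k$ that
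\begin{equation}\label{eq:curv}
G_{c,k}''\geqslant (G_{c,k}')^2/50.
\end{equation}
This is trivial for $k=n+1$. Otherwise, locally $G_{c,k}=t^2(1+\lambda H)-2X_{kc}t$, where $H$ is $G_{k,k+1}$ or $G_{c,k+1}$. Put $a=t'$ and $p=tH'$. Since $|t|\leqslant1$ and $|H|\leqslant4$,
\[
|G_{c,k}'|=\left|2ta(1+\lambda H)+\lambda tp-2X_{kc}a\right|\leqslant5|a|+\lambda|p|.
\]
The induction hypothesis gives $t^2H''\geqslant p^2/50$. Using also $4|ap|\leqslant400a^2+p^2/100$, we obtain
\[
G_{c,k}''=2a^2(1+\lambda H)+4\lambda ap+\lambda t^2H''\geqslant(2-408\lambda)a^2+\frac{\lambda p^2}{100}\geqslant a^2+\frac{\lambda^2p^2}{25}\geqslant\frac{(G_{c,k}')^2}{50}.
\]
This proves \eqref{eq:curv}.

A segment in $\Theta$ starting from a point with distinct coordinates contains only finitely many points with a repeated coordinate. As $G$ is continuously differentiable, \eqref{eq:curv} makes it convex on such a segment. By continuity, $G$ is convex on $\Theta$. Hence every $\ell_{ij}$ is convex.

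\paragraph{Step 2: The minimizer.} By \eqref{eq:lift}, the risk is $G(\,\cdot\,;X)$ with $X=(\mu\circ M)/2$. The map $r\mapsto(t_2,\dots,t_n)$ is a bijection from $\{r_1=0\}$ onto $\R^{n-1}$, and it sends $\Theta$ into $[-1,1]^{n-1}$. In these coordinates $G$ obeys the recursion \eqref{eq:rec} with $t=t_k$. We first minimize over the whole cube $[-1,1]^{n-1}$, where the bound $4$ remains valid.

Consider $G_{c,k}$ as a function of $t_k,\dots,t_n$, and suppose that $X_{kc}>0$. For $t_k\leqslant0$ it is nonnegative. For $t_k>0$ it equals $t_k^2(1+\lambda G_{k,k+1})-2X_{kc}t_k$, which is negative when $t_k$ is small. So at any minimizer, $(t_{k+1},\dots,t_n)$ minimizes $G_{k,k+1}$, with some value $m\in[-4,4]$, and $t_k=X_{kc}/(1+\lambda m)$. The case $X_{kc}<0$ is symmetric, with $G_{c,k+1}$ in place of $G_{k,k+1}$. By induction, the minimizer over the cube is unique and satisfies
\[
\sgn t_k=\sgn M_{kc_k},\qquad |t_k|\leqslant\frac{|X_{kc_k}|}{1-4\lambda}\qquad(2\leqslant k\leqslant n).
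\]
The pairs $\{k,c_k\}$ are distinct, so $\sum_k|t_k|<1$. They form a spanning tree, so the corresponding vector $r^\star$ has $|r^\star_i-r^\star_j|\leqslant\sum_k|t_k|<1$. Thus $r^\star\in\Theta$, and it is the unique minimizer there.

\paragraph{Step 3: The winner.} By the sign condition, $y_k$ replaces the champion exactly when it beats the champion. Since no $t_k$ vanishes, the last champion has strictly the largest reward. The first member of $S_1$ to appear becomes champion, and afterwards only a member of $S_1$ can take the title. Hence the last champion lies in $S_1$. \qed

\section{The Dimension of a Majoritarian Criterion}\label{sec:main}

In this section, we treat all criteria that depend only on who beats whom. Theorem~\ref{thm:main} gives the exact dimension of each, and Corollary~\ref{cor:values} evaluates it for the criteria used in alignment. Theorem~\ref{thm:analytic} then shows why the familiar losses fall short. The proofs follow in Sections~\ref{sec:proof-main}--\ref{sec:proof-analytic}.

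\begin{definition}[Majoritarian Criterion]
A majoritarian criterion $\cA$ assigns a nonempty set $\cA(s)$ of acceptable outputs to each sign pattern $s\in\{\pm1\}^E$. A method meets $\cA$ if its output lies in $\cA(\sgn M)$. The \emph{query complexity} $q(\cA)$ is the least depth of a decision tree that queries coordinates of $s$ and always returns an element of $\cA(s)$.
\end{definition}

We use four examples.
\begin{itemize}
\item \emph{Condorcet consistency}: the output policy is the point mass on the Condorcet winner whenever there is one.
\item \emph{Smith consistency}: the output policy is supported in $S_1$.
\item \emph{Diversity}: the output policy is not a point mass when there is no Condorcet winner.
\item \emph{Pairwise majority consistency} \citep{ge}: the output is a ranking, and it equals the majority relation whenever that relation is transitive.
\end{itemize}
The first three are the properties studied by \citet{shi}. We now ask:
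\begin{center}
\emph{How many parameters does a convex loss need to meet a given criterion?}
\end{center}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:tie}, a majoritarian criterion $\cA$ is met by a convex method of dimension $d$ if and only if $d\geqslant q(\cA)$. Moreover:
\begin{enumerate}
\item The losses can be chosen infinitely differentiable and strongly convex on $\R^d$, and independent of $\mu$.
\item The bound $d\geqslant q(\cA)$ holds even if $\cA$ is required only for $\|M\|_\infty<\delta$, for any $\delta>0$.
\end{enumerate}
\end{theorem}

Every sufficiently small margin matrix arises from a population of labelers with strict rankings, since each $\be_{ij}$ does \citep{mcgarvey}. By the second statement, the lower bound therefore holds for such populations. The same is true of Theorems~\ref{thm:analytic} and~\ref{thm:nash}, whose proofs also use correctness only near $M=0$.

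\begin{corollary}\label{cor:values}
Under Assumption~\ref{ass:tie}, the least dimension of a convex method is
\begin{enumerate}
\item $n-1$ for Condorcet consistency, and also for Smith consistency;
\item $2n-\lfloor\log_2n\rfloor-2$ for Smith consistency together with diversity;
\item the worst-case number of comparisons needed to sort $n$ items, for pairwise majority consistency. This number lies between $\log_2n!$ and $n\lceil\log_2n\rceil$.
\end{enumerate}
\end{corollary}

Thus the dimension in Theorem~\ref{thm:reward} is optimal, and fewer than $2n$ parameters deliver all three properties of \citet{shi}. On the other hand, $\log_2n!>n$ for $n\geqslant4$. For such $n$, no convex loss on a reward vector is pairwise majority consistent, whatever its form and whatever the decoder.

The losses in Theorem~\ref{thm:main} encode the answers to later queries in the signs of extremely small coordinates. They do so with a smooth function that vanishes on a half-line. Analytic losses have no such device.

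\begin{theorem}\label{thm:analytic}
Suppose that $R_0$, the risk at $M=0$, has a minimizer $\theta_0$ in the interior of $\Theta$, that the losses are real-analytic near $\theta_0$, and that $\nabla^2R_0(\theta_0)$ is nonsingular. If the method is Condorcet consistent under Assumption~\ref{ass:tie}, then $d\geqslant\binom n2$. This bound is attained.
\end{theorem}

The theorem applies to logistic or squared loss on any preference model that is linear in independent features. \citet{shi} observed that a game remains Condorcet consistent as long as the learned model gets all majorities right. Theorem~\ref{thm:analytic} shows that such a fitted model needs $\binom n2$ features to guarantee Condorcet consistency, whichever payoff is used afterwards.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\paragraph{From a tree to a loss.} Take a decision tree of depth at most $d$ for $\cA$. Let $\chi(t)=e^{-1/t^2}$ for $t>0$ and $\chi(t)=0$ for $t\leqslant0$. This function is smooth, takes values in $[0,1]$, and has bounded derivatives of every order. In particular $|\chi'(t)|\leqslant C|t|$ for some constant $C$.

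Set $g_\nu=0$ for each leaf $\nu$. If $\nu$ makes the $k$-th query, asks about the pair $e(\nu)$, and has children $\nu_+$ and $\nu_-$, set
\[
g_\nu(\theta;X)=X_{e(\nu)}\tanh\theta_k+\chi(\theta_k)\,g_{\nu_+}(\theta;X)+\chi(-\theta_k)\,g_{\nu_-}(\theta;X).
\]
Then $g_\nu$ is linear in $X$ and depends only on $\theta_k,\dots,\theta_d$. For $\|X\|_\infty\leqslant1$ we have $|g_\nu|\leqslant d$, and the Hessian of $g_\nu$ is uniformly bounded on $\R^d$. Define
\[
\ell_{ij}(\theta)=\tfrac12\|\theta\|_2^2-\varepsilon\,g_{\rm root}(\theta;\be_{ij}),
\]
where $\varepsilon>0$ is so small that every loss has Hessian at least $\frac12I$ and $\varepsilon Cd\leqslant\frac12$. The decoder walks down the tree, answering the $k$-th query with the sign of $\theta_k$ (taking $+$ at zero), and returns the label of the leaf it reaches.

By \eqref{eq:lift}, the risk is $\frac12\|\theta\|_2^2-\varepsilon g_{\rm root}(\theta;X)$ with $X=\mu\circ M$. Let $\theta$ be its minimizer. Suppose that $\theta_1,\dots,\theta_{k-1}$ are nonzero and that their signs lead to an internal node $\nu$. Then $w=\prod_{l<k}\chi(|\theta_l|)$ lies in $(0,1]$, and stationarity in $\theta_k$ reads
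\[
\theta_k=\varepsilon w\left[X_{e(\nu)}\cosh^{-2}\theta_k+\chi'(\theta_k)\,g_{\nu_+}-\chi'(-\theta_k)\,g_{\nu_-}\right].
\]
At most one of the last two terms is nonzero, so
\[
\left|\theta_k-\varepsilon wX_{e(\nu)}\cosh^{-2}\theta_k\right|\leqslant|\theta_k|/2.
\]
Since $X_{e(\nu)}\neq0$, it follows that $\theta_k$ is nonzero and has the sign of $M_{e(\nu)}$. By induction, the decoder follows the path of $\sgn M$, and its output is acceptable.

\paragraph{The geometry of the optimal risk.} Now fix an arbitrary convex method of dimension $d$. On the open cube $\|M\|_\infty<1$, let
\[
\Phi(M)=\min_\theta R_M(\theta),\qquad \cC(\theta)=\{M:R_M(\theta)=\Phi(M)\}.
\]
As $R_M(\theta)$ is affine in $M$, the function $\Phi$ is concave and hence continuous. The set $\cC(\theta)$ of preferences for which $\theta$ is optimal is convex, being the zero set of a nonnegative convex function. For $\|M\|_\infty\leqslant\frac12$, define
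\[
W(M)=\left\{v\in V:\|v\|_\infty\leqslant\tfrac14,\ \Phi(M+v)+\Phi(M-v)=2\Phi(M)\right\}.
\]

\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(a)] If $M\in\cC(\theta)$, then $W(M)=\{v:\|v\|_\infty\leqslant\frac14,\ M\pm v\in\cC(\theta)\}$. In particular, $W(M)$ is convex and symmetric about $0$.
\item[(b)] The set $\{(M,v):v\in W(M)\}$ is closed.
\item[(c)] There is a subspace $K_0\subseteq V$, depending on $M$, of codimension at most $d$, such that $W(M)$ contains every $v\in K_0$ with $\|v\|_\infty\leqslant\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:W}]
For (a), we have $R_{M+v}(\theta)+R_{M-v}(\theta)=2\Phi(M)$ and $R_{M\pm v}(\theta)\geqslant\Phi(M\pm v)$. Thus the equation defining $W(M)$ holds exactly when both inequalities are equalities. Part (b) follows from the continuity of $\Phi$.

For (c), let $\theta$ minimize $R_M$, and extend the losses by $+\infty$ outside $\Theta$. For proper convex functions whose domains have a common relative interior point, the subdifferential of the sum is the sum of the subdifferentials \citep[Theorem~23.8]{rockafellar}. Since all weights in $R_M$ are positive, there are subgradients $\xi_{ij}\in\partial\ell_{ij}(\theta)$ with $\sum_{i\neq j}\mu_{ij}(1+M_{ij})\xi_{ij}=0$. Let
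\[
K_0=\Big\{v\in V:\sum_{i\neq j}\mu_{ij}v_{ij}\xi_{ij}=0\Big\}.
\]
This subspace is defined by $d$ linear equations. For $v\in K_0$ with $\|v\|_\infty\leqslant\frac14$, the same subgradients show that $\theta$ minimizes $R_{M\pm v}$. Now apply (a).
\end{proof}

Part (a) says that \emph{every} minimizer at $M$ remains optimal in every direction of $W(M)$. This property comes from the existence of a common objective $\Phi$, and equilibria of games need not have it. We write $K(M)$ for the linear span of $W(M)$. By convexity and symmetry, each $v\in K(M)$ satisfies $\eta v\in W(M)$ for all small $\eta>0$.

\paragraph{From a loss to a tree.} Suppose that the method meets $\cA$ for $\|M\|_\infty<\delta$, where we may assume $\delta\leqslant\frac12$. We build a decision tree whose nodes are pairs $(M,J)$. Here $J$ is the set of pairs queried so far, $\|M\|_\infty<\delta$, the support of $M$ is $J$, and the signs of $M$ on $J$ are the answers received. We maintain the invariant
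\begin{equation}\label{eq:inv}
W(M)\cap\R^J\ \text{ contains no vector }v\text{ with }\|v\|_\infty=\tfrac14.
\end{equation}
By Lemma~\ref{lem:W}(c), the invariant forces $K_0\cap\R^J=\{0\}$, and hence $|J|\leqslant d$. The root is $(0,\emptyset)$, where the invariant is trivial. At a node $(M,J)$ there are two cases.

\paragraph{Case 1: $K(M)+\R^J=V$.} We make the node a leaf, labeled by $\dec(\theta)$ for some minimizer $\theta$ of $R_M$. Let $s$ be any sign pattern that agrees with $M$ on $J$. There is a vector $v\in K(M)$ that equals $s$ outside $J$. For small $\eta>0$, the matrix $M+\eta v$ has sign pattern $s$ and norm less than $\delta$, and it lies in $\cC(\theta)$ by Lemma~\ref{lem:W}(a). Therefore $\dec(\theta)\in\cA(s)$.

\paragraph{Case 2: $K(M)+\R^J\neq V$.} Choose a pair $e=(i,j)$ with $\be_{ij}\notin K(M)+\R^J$, and query it. Note that $e\notin J$. A vector of $K(M)\cap\R^{J\cup\{e\}}$ must vanish at $e$, since otherwise $\be_{ij}\in K(M)+\R^J$. So \eqref{eq:inv} holds at $M$ with $J\cup\{e\}$ in place of $J$. The vectors of norm $\frac14$ in $\R^{J\cup\{e\}}$ form a compact set. By Lemma~\ref{lem:W}(b), the same statement therefore holds at all matrices close to $M$. For small $\eta>0$, we take $(M\pm\eta\be_{ij},J\cup\{e\})$ as the two children.

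\medskip
Since $|J|\leqslant d$ at every node, the construction ends with a tree of depth at most $d$, all of whose leaves are correct. Hence $q(\cA)\leqslant d$. \qed

\subsection{Proof of Corollary \ref{cor:values}}

By Theorem~\ref{thm:main}, it suffices to find the query complexities.

For the first statement, any knockout tournament uses $n-1$ queries. Its champion lies in $S_1$, because a member of $S_1$ can be eliminated only by another member. Conversely, after fewer than $n-1$ queries two responses are undefeated, and either could still be the Condorcet winner.

For the second statement, run a balanced knockout, in which the champion plays at least $\lfloor\log_2n\rfloor$ matches. Then compare the champion with every response it has not met. This takes at most $2n-\lfloor\log_2n\rfloor-2$ queries. If the champion never loses, output it. Otherwise there is no Condorcet winner, a response that beats the champion also lies in $S_1$, and we output the uniform mixture of the two. Conversely, an acceptable output reveals whether a Condorcet winner exists. Deciding this takes $2n-\lfloor\log_2n\rfloor-2$ queries in the worst case \citep{bala,procaccia}.

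For the third statement, a tree meets the criterion exactly when it sorts all transitive inputs. Counting leaves and binary insertion give the two bounds. \qed

\subsection{Proof of Theorem \ref{thm:analytic}}\label{sec:proof-analytic}

The bound is attained by estimating each margin with its own squared loss. For the lower bound, suppose that $d<D$.

By the analytic implicit function theorem, there is a cube $U=\{\|M\|_\infty<\delta\}$ on which $R_M$ has a unique minimizer $\theta(M)$, and this minimizer is analytic in $M$. The gradient of the risk is affine in $M$, say $\nabla R_M(\theta)=a(\theta)+A(\theta)M$ with $A(\theta)$ a $d\times D$ matrix. Put $B(M)=A(\theta(M))$. If $v\in\ker B(M)$ and $M+v\in U$, then $\theta(M)$ is stationary for $R_{M+v}$. Consequently
\begin{equation}\label{eq:const}
\theta(M+v)=\theta(M)\quad\text{and}\quad B(M+v)=B(M).
\end{equation}

Let $\rho\leqslant d$ be the largest rank of $B$ on $U$. By analyticity, it is attained at some $M$ with $\|M\|_\infty<\delta/2$. Choose $v\in\ker B(M)$ and a pair $e=(i,j)$ with $v_e=\|v\|_\infty=1$. Then $M'=M-M_ev$ lies in the slice $U_e=\{Y\in U:Y_e=0\}$, and $B(M')=B(M)$ by \eqref{eq:const}. Column $e$ of this matrix is a combination of the other columns. So some $\rho\times\rho$ minor that avoids column $e$ is nonzero at $M'$. (For $\rho=0$, the empty minor equals $1$.)

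This minor is analytic on the connected set $U_e$, so it is nonzero on a dense subset of $U_e$. Pick a point $M''$ of that subset at which $e$ is the only tie and both $y_i$ and $y_j$ beat all remaining responses. As $B(M'')$ has rank at most $\rho$, there is a vector $v''\in\ker B(M'')$ with $v''_e=1$. For small $\eta>0$, the matrices $M''+\eta v''$ and $M''-\eta v''$ are tie-free and have Condorcet winners $y_i$ and $y_j$, respectively. By \eqref{eq:const} they have the same minimizer, which contradicts Condorcet consistency. \qed

\section{Impossibility of Recovering the Nash Solution}\label{sec:nash}

In this section, we turn from the axioms satisfied by \texttt{NLHF} to the policy it computes. This policy depends on the sizes of the margins, so it is not covered by Theorem~\ref{thm:main}. We state the lower bound in Theorem~\ref{thm:nash} and prove it in Section~\ref{sec:proof-nash}.

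The game \eqref{eq:nlhf} can be trained from the same data as a convex method. Give the first player the payoff $(\pi_i\pi'_j-\pi_j\pi'_i)/\mu_{ij}$ when $y_i$ is preferred to $y_j$. The expected payoff is the bilinear form $\pi^\top M\pi'$, with $n-1$ free parameters per player. This suggests the question:
\begin{center}
\emph{Can a convex loss of comparable size return the same policy?}
\end{center}

\begin{theorem}[Impossibility in Subquadratic Dimension]\label{thm:nash}
Suppose that a convex method of dimension $d$ outputs an exact Nash solution of \eqref{eq:nlhf} for every preference satisfying Assumption~\ref{ass:tie}. Then
\[
d\geqslant\lceil n/2\rceil^2-1.
\]
\end{theorem}

No regularity of the losses or the decoder is assumed. Estimating all margins gives a method with $d=\binom n2$, so the bound is tight up to a factor of $2+o(1)$. A Nash solution $\pi$ remains one on the affine space $\{M':M'\pi=M\pi\}$, which has codimension $n-1$. Hence Lemma~\ref{lem:W}(c) alone cannot yield a superlinear bound.

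\subsection{Proof of Theorem \ref{thm:nash}}\label{sec:proof-nash}

The idea is as follows. If $d$ is small, a segment on which the minimizer is constant reaches a degenerate matrix. Nearby segments must then cover all small perturbations of that matrix in the transversal directions. One of these perturbations cannot lie on any such segment.

We first reduce to odd $n$. If $n$ is even, let $y_n$ lose to every other response by a fixed small margin. Nash solutions are supported in the Smith set \citep{liu,shi}, so they are Nash solutions for the first $n-1$ responses. The terms of the risk that involve $y_n$ form a fixed convex function, which can be absorbed into the other losses. This gives a method of dimension $d$ for $n-1$ responses, and the claimed bound is the same for $n$ and $n-1$. So let $n=2k+1$, and suppose for a contradiction that $d<k^2+2k$.

Fix $0<\delta\leqslant\frac1{16}$. Let $U$ be the set of tie-free matrices $Y\in V$ with $\|Y\|_{\rm op}<\delta$ whose kernel is spanned by a strictly positive probability vector $\pi(Y)$. A skew-symmetric matrix of odd order is always singular, so $U$ is open. It is also nonempty. Indeed, the $\pm1$ matrix of a regular tournament annihilates the all-ones vector, and it has rank $2k$ because its principal Pfaffians of order $2k$ are odd.

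For $Y\in U$, the policy $\pi(Y)$ is the only Nash solution. To see this, note that $Yp\leqslant0$ and $\pi(Y)^\top Yp=0$ together force $Yp=0$. Now let $v\in W(Y)$. For small $\eta>0$, the matrix $Y+\eta v$ lies in $U$ and shares a minimizer with $Y$, so $\pi(Y+\eta v)=\pi(Y)$. Therefore
\begin{equation}\label{eq:kill}
v\,\pi(Y)=0\qquad\text{for all }Y\in U\text{ and }v\in W(Y).
\end{equation}

By Lemma~\ref{lem:W}(b), the map $W$ is upper semicontinuous with nonempty compact values. A theorem of \citet{fort} states that such a map on an open subset of Euclidean space is continuous in the Hausdorff metric on a dense set. Fix a point of continuity $M\in U$, and write $\pi=\pi(M)$ and $K=K(M)$.

\paragraph{Step 1: Reaching a degenerate matrix.} We find $X\in V$ and a vector $w\neq0$ such that
\begin{equation}\label{eq:degenerate}
4X\in W(M),\qquad w\perp\pi,\qquad (M+X)w=0.
\end{equation}
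By the normal form for skew-symmetric matrices, $M=S^\top\Omega S$. Here $\Omega$ is the standard $2k\times2k$ orthogonal skew-symmetric matrix, and $S$ is a $2k\times n$ matrix of rank $2k$ with $S\pi=0$ and $\|S\|_{\rm op}^2=\|M\|_{\rm op}$.

The symmetric matrices $H$ that commute with $\Omega$ correspond to Hermitian $k\times k$ matrices, so they form a space of dimension $k^2$. The map $H\mapsto S^\top\Omega HS$ embeds this space in $V_\pi=\{v\in V:v\pi=0\}$, which has dimension $D-2k$. By \eqref{eq:kill}, the subspace $K_0$ of Lemma~\ref{lem:W}(c) also lies in $V_\pi$. Since $(D-d)+k^2>D-2k$, the two subspaces share a nonzero element $X=S^\top\Omega HS$.

Rescale so that $\|H\|_{\rm op}=1$ and $-1$ is an eigenvalue of $H$. Then $\|X\|_\infty\leqslant\|M\|_{\rm op}<\frac1{16}$, so $4X\in W(M)$. Choose $w\perp\pi$ such that $Sw$ is an eigenvector for $-1$. Then $(M+X)w=S^\top\Omega(I+H)Sw=0$, which proves \eqref{eq:degenerate}.

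\paragraph{Step 2: A perturbation that cannot be reached.} Let $K^\perp$ be the orthogonal complement of $K$ in $V$ under the Frobenius inner product, and put $Z=\pi w^\top-w\pi^\top$. Every $v\in K$ satisfies $v\pi=0$, so $Z\in K^\perp$. For any probability vector $p$ and any $s>0$, \eqref{eq:degenerate} gives
\begin{equation}\label{eq:hole}
w^\top(M+X+sZ)\,p=-s\,\|w\|_2^2\,\pi^\top p\neq0.
\end{equation}

\paragraph{Step 3: Nearby segments.} For $z\in K^\perp$ close to $0$, define
\[
\Gamma(z)=\left\{u\in K^\perp:2(X+u)\in W(M+z)\right\}.
\]
These sets are convex and uniformly bounded, and $\Gamma$ has a closed graph. We check that they are nonempty. The point $2X$ is the midpoint of $4X$ and $0$, so it lies in the interior of $W(M)$ relative to $K$. As $z\to0$, the orthogonal projection of $W(M+z)$ onto $K$ is a convex set that converges to $W(M)$. Hence this projection contains $2X$ for all small $z$, which means that $\Gamma(z)\neq\emptyset$.

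Choose a closed ball $\mathcal B\subseteq K^\perp$ of positive radius about $0$ such that $M+z\in U$ and $\Gamma(z)\neq\emptyset$ for all $z\in\mathcal B$. Let $\mathcal B'\subseteq K^\perp$ be a closed ball containing all these sets $\Gamma(z)$, and let $\Pi:K^\perp\to\mathcal B$ be the radial retraction. For $s>0$, the correspondence
\[
(z,u)\longmapsto\{\Pi(sZ-u)\}\times\Gamma(z)
\]
on $\mathcal B\times\mathcal B'$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. Thus there are $z\in\mathcal B$, $u\in\Gamma(z)$ and $\tau\in(0,1]$ with
\[
z=\tau(sZ-u),\qquad\text{where }\tau=1\text{ or }z\in\partial\mathcal B.
\]
If $\tau=1$, then $M+X+sZ=(M+z)+(X+u)$. By \eqref{eq:kill}, both summands annihilate $\pi(M+z)$, which contradicts \eqref{eq:hole}. So $z\in\partial\mathcal B$ for every $s>0$. Letting $s\to0$ along a subsequence, we obtain
\begin{equation}\label{eq:cross}
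z\in K^\perp\setminus\{0\},\qquad u\in\Gamma(z),\qquad \tau\in(0,1],\qquad z=-\tau u.
\end{equation}
The limit $\tau$ is positive because $z\neq0$.

\paragraph{Step 4: Two segments cross.} Let $\theta$ minimize $R_M$. By \eqref{eq:degenerate} and Lemma~\ref{lem:W}(a), the set $\cC(\theta)$ contains $M+tX$ for $|t|\leqslant4$. Consider also the segment
\[
I=\{M+z+t(X+u):|t|\leqslant2\}.
\]
Since $2(X+u)\in W(M+z)$, the function $\Phi$ is affine on $I$. So $Y\mapsto R_Y(\theta)-\Phi(Y)$ is affine and nonnegative on $I$. By \eqref{eq:cross}, the point of $I$ with $t=\tau$ is $M+\tau X$, and the function vanishes there. This point is in the relative interior of $I$, so $I\subseteq\cC(\theta)$.

Taking $t=0$ and $t=2$ shows that $\cC(\theta)$ contains $M+z$ and $M+2X-\kappa z$, where $\kappa=2/\tau-1\geqslant1$. Averaging the second point with $M-2X$ gives $M-\kappa z/2\in\cC(\theta)$. By convexity, $M\pm\eta z\in\cC(\theta)$ for small $\eta>0$, and so $z\in K$ by Lemma~\ref{lem:W}(a). This contradicts \eqref{eq:cross}. Therefore $d\geqslant k^2+2k=\lceil n/2\rceil^2-1$. \qed

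\section{Conclusions}

We have identified what a game adds to convex loss minimization, measured by the number of parameters, for tie-free preferences and exact optimization. For criteria based on pairwise majorities, a convex loss is exactly as powerful as a decision tree whose depth is its dimension. In particular, a reward model can be Smith consistent, and fewer than $2n$ parameters also give diversity. The advantage of the game lies elsewhere. It attains these properties with a bilinear objective of linear size, whereas analytic nonsingular losses need one parameter for each pair. It also returns the Nash solution, which no convex loss of subquadratic dimension can do.

Several questions remain. First, our constructions need Assumption~\ref{ass:tie}, and we do not know the least dimension when ties among losing responses must be handled. Second, our lower bounds use arbitrarily small margins, and our constructions require very high precision. The trade-off between dimension, margin and precision is open. Third, a factor of about two separates the bounds for the Nash solution. Finally, it would be useful to have a counterpart of Theorem~\ref{thm:main} for convex--concave games.

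\end{document}
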